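# The asymptotic minimax error of ensemble estimates of the Kalman posterior covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the posterior covariance matrix of one Kalman update can be estimated from $n$ independent zero-mean Gaussian forecasts in dimension $q$. The observation operator and the noise covariance are identities, and the error is the expected squared Frobenius norm. In this setting Furrer and Bengtsson approximated the error of the square-root ensemble filter and concluded that bounded error requires $n$ of order $q^2$. We determine the smallest worst-case error of any estimator, over all forecast covariances, up to a factor tending to one as $n+q\to\infty$. It is $(q+1)\mathcal M(n/q)$ for an explicit function $\mathcal M$. This function equals $(1-n/q)/4$ up to a transition at $n/q\approx0.8615$, equals $17-12\sqrt2$ at $n=q$, and behaves like $q/(16n)$ for large $n/q$. We also find the limiting minimax error as a function of the first two spectral moments of the gain, when $q/n$ has a positive or infinite limit and the trace of the gain is a fraction less than one of $n$. The latter error is attained by data-driven covariance inflation followed by linear shrinkage.

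## 1. Introduction

Data assimilation in the geosciences combines a numerical forecast with observations of a very large system. The forecast covariance matrix is unknown, and each model run is expensive. The ensemble Kalman filter (enKf) [11] and its square-root variants [23] therefore replace this matrix by the covariance of a small sample. The sampling error passes through a matrix inverse into the posterior, or analysis, covariance. Tapering and covariance inflation (boosting) [2] are the usual remedies.

Furrer and Bengtsson [12] measured this error by the mean squared error (MSE) in the Frobenius norm. Their Proposition 6 gives the first terms of an expansion in $1/n$ for the square-root enKf. It assumes that a random matrix series converges and gives no explicit bound on the remainder. For an identity forecast covariance the leading term is $(q^2+q)/(16n)$, which leads to their rule that $n$ must grow like $q^2$.

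Later work proved dimension-free error bounds for particular filters, for one or finitely many updates [16,1]. There are also bounds that are uniform in time [8,9]. Deterministic equivalents give sharp approximations to resolvents and other specified functions of a sample covariance [7,21,6]. Nonlinear shrinkage finds asymptotically optimal estimators within the rotation-equivariant class, for bounded spectra [17,19,5]; see [20] for functions of a matrix in additive noise. To our knowledge, none of these results identifies how much of the analysis error is unavoidable.

We answer that question in the model and the loss of [12, Proposition 6]. In place of an expansion for one estimator and large $n$, we obtain the minimax MSE over all estimators, with its exact constant, for every ratio $n/q$ and without conditions on the spectrum. The $q^2$ rule and the constant $1/16$ turn out to bind every method in the worst case, and the square-root enKf is asymptotically minimax when $n/q\to\infty$. When $n\le 0.86\,q$, its worst-case error is asymptotically at least four times the optimum.

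Section 2 formulates the problem. Section 3 gives finite-sample bounds and the main theorem. Section 4 constructs optimal estimators and relates the minimax error to the eigen-structure. Section 5 is a discussion, and all proofs are in the Appendix.

## 2. Background and problem formulation

### 2.1. The update step

Let the columns of the $q\times n$ matrix $X$ be independent $\mathcal N_q(0,P)$ forecasts. The forecast covariance $P$ is any positive semidefinite matrix, and $\hat P=XX'/n$. As in [12, Proposition 6], take the observation operator $H$ and the noise covariance $R$ to be identities. The analysis covariance $P^a$ then equals the Kalman gain,
$$P^a=K=P(P+I)^{-1}.$$
For $a>0$ put
$$\hat K_a=\hat P(\hat P+aI)^{-1}.$$
This is the analysis covariance of the square-root enKf with boosting factor $1/a$.

Other observation systems are covered if the error is measured in observation space. Suppose that $H$ has full row rank $r$ and $R$ is positive definite. Then $R^{-1/2}HP^aH'R^{-1/2}=\bar P(\bar P+I)^{-1}$, where $\bar P=R^{-1/2}HPH'R^{-1/2}$. Our results hold for this matrix with $r$ in place of $q$. For the upper bounds, use the ensemble $R^{-1/2}HX$. For the lower bounds, take $P=G\bar PG'$ with $G$ a right inverse of $R^{-1/2}H$.

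### 2.2. Distance measure

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the semidefinite order. Also, $x_\pm=\max(\pm x,0)$. The minimax MSE is
$$\mathcal R(n,q)=\inf_{\tilde K}\ \sup_{P\succeq0}\ \mathrm E\|\tilde K-K\|^2,$$
where $\tilde K$ ranges over all measurable functions of $X$. Tapered and boosted filters are included. Projection onto the convex set $\{0\preceq \tilde K\preceq I\}$ cannot increase the loss. In lower bounds we therefore consider only estimators in this set, whose loss is at most $q$.

### 2.3. Motivating example

Let $\lambda_i$ be the eigenvalues of $P$. The part of $\hat K_1-K$ that is linear in $\hat P-P$ has MSE
$$\frac1n\left\{\sum_i\frac{\lambda_i^2}{(1+\lambda_i)^4}+\Big(\sum_i\frac{\lambda_i}{(1+\lambda_i)^2}\Big)^2\right\}.\tag{1}$$
This agrees with [12, Eq. (14)] for flat spectra. For other spectra the double sum there differs, because Lemma 9 of that paper reorders matrices that do not commute. Neither expansion is used below.

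Take $n=q\to\infty$ and $P=2I$, so that $K=\frac23I$. Then (1) predicts an MSE of about $0.049q$. The actual MSE is asymptotic to $q/9$, of which $q/36$ is squared bias and $q/12$ is variance (apply Lemma 7(c) to $P/2$). We shall see that at $n=q$ a single estimator has limiting MSE at most $0.0295q$ for all $P$, and that no estimator can guarantee $0.0294q$.

## 3. Minimax MSE of analysis covariances

### 3.1. Finite ensembles

The first result needs no expansion and no limit.

**Proposition 1.** *Assume the model of Section 2.1.*

(a) *If $n\ge q+2$, then for every $P$,*
$$\mathrm E\|\hat K_1-K\|^2\le\frac{q(q+1)}{16(n-q-1)}.$$

(b) *For all $n$ and $q$,*
$$\mathcal R(n,q)\ge\frac{q(q+1)}{16\big(n+\sqrt{2n(q+1)}+3(q+1)\big)}.$$

(c) *If $n<q$, then $(q-n)/4\le\mathcal R(n,q)\le q/4$.*

In particular, $\mathcal R(n,q)$ stays bounded as $q\to\infty$ if and only if $q^2/n$ does.

### 3.2. Arbitrary ratio of ensemble size to dimension

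Proposition 1 is sharp when $n/q$ tends to zero or infinity. To describe the range between, define for $0<t<1$
$$N(t)=\frac{(1+t^2)(1-t+3t^2+t^3)}{8t^2},\qquad M(t)=\frac{t^2(1-t)(1+t^2)}{2(1+t)^2}.$$
Let $t_c\approx0.4979$ be the only positive root of
$$\chi(t)=15t^5+9t^4+12t^3-3t-1,$$
and let $\nu_c=N(t_c)\approx0.8615$. On $(0,t_c]$ the function $N$ decreases from infinity to $\nu_c$. Set
$$\mathcal M(\nu)=\begin{cases}(1-\nu)/4,&0\le\nu\le\nu_c,\\[2pt] M(t),&\nu=N(t),\quad 0<t\le t_c.\end{cases}\tag{2}$$
The two expressions agree at $\nu_c$ (see the proof of Lemma 9). Our main result is the following.

**Theorem 2.** *Assume the model of Section 2.1. As $n+q\to\infty$, with no restriction on $n/q$,*
$$\mathcal R(n,q)=(1+o(1))\,(q+1)\,\mathcal M(n/q).$$

The value $t=\sqrt2-1$ gives $\mathcal M(1)=17-12\sqrt2$. Expansion at $t=0$ gives
$$\mathcal M(\nu)=\frac1{16\nu}\Big(1-\sqrt{2/\nu}+O(1/\nu)\Big),\qquad\nu\to\infty.\tag{3}$$
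Table 1 compares (2) with the corresponding leading term $1/(16\nu)$ from [12].

**Table 1.** Limiting minimax MSE per coordinate, evaluated from (2).

| $\nu=n/q$ | 0.1 | 0.8615 | 1 | 1.296 | 3.016 | 11.75 |
|---|---|---|---|---|---|---|
| $\mathcal M(\nu)$ | 0.2250 | 0.0346 | 0.0294 | 0.0231 | 0.0116 | 0.0038 |
| $1/(16\nu)$ | 0.6250 | 0.0725 | 0.0625 | 0.0482 | 0.0207 | 0.0053 |

An estimator of rank at most $n<q$ has worst-case MSE at least $q-n$, as one sees from $P=\lambda I$ with $\lambda\to\infty$. This applies to the sample covariance of any analysis ensemble of size $n$. For $n/q\le\nu_c$, such estimators lose a factor of at least four in the limit.

## 4. Optimal covariance boosting and shrinkage

### 4.1. The estimator

Fix $\epsilon\in(0,1)$. The function
$$\phi(a)=\frac{n-\operatorname{tr}\hat K_a}{na}=\frac1n\operatorname{tr}\,(X'X/n+aI_n)^{-1}$$
is strictly decreasing, and $\phi(1)\le1$. Let
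$$\hat\alpha=\min\{a\ge\epsilon:\phi(a)\le1\},\qquad\hat K=\hat K_{\hat\alpha},\qquad\hat d_j=\operatorname{tr}(\hat K^j)/n.$$
Define
$$\hat s=\hat d_2-\frac nq\hat d_1^{\,2},\qquad\hat v=\frac{(\hat d_1-\hat d_2)^2}{1-2\hat d_1+\hat d_2},\qquad\hat b=(1-\hat v/\hat s)_+,$$
with $\hat b=0$ if $\hat s=0$. The denominator of $\hat v$ is positive because $\hat K$ has rank at most $n$ and eigenvalues below one. The estimator is
$$K^{\rm s}=\hat b\,\hat K+(1-\hat b)\,\frac{\operatorname{tr}\hat K}{q}\,I.\tag{4}$$
All of its coefficients are computed from the $n\times n$ matrix $X'X$.

Both steps have precedents. Zhang and Pilanci [24] showed that the factor $1/(1-\operatorname{tr}K/n)$ asymptotically removes the bias of a sample resolvent; see also [10], and [22] for a data-driven version. Shrinkage toward a multiple of the identity follows Ledoit and Wolf [18], and related combinations of ridge inverses appear in [3]. The new assertion is that no estimator improves on (4) in the minimax sense below.

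### 4.2. MSE in terms of the eigen-structure

Put
$$d_j(P)=\frac1n\operatorname{tr}K^j=\frac1n\sum_i\Big(\frac{\lambda_i}{1+\lambda_i}\Big)^j,\qquad j=1,2.$$
The trace of $K$ is known as the degrees of freedom for signal; its relation to ensemble size is discussed in [15]. Let $\gamma\in(0,\infty]$, $0\le d_1<1$ and $d_1^2/\gamma\le d_2\le d_1$. Define
$$\alpha=1-d_1,\quad e=d_1-d_2,\quad s=d_2-\frac{d_1^2}\gamma,\quad v=\frac{e^2}{\alpha+e},\quad g=\frac{sv}{s+v},\tag{5}$$
with $g=0$ if $s=v=0$.

**Theorem 3.** *Assume the model of Section 2.1. Let $n\to\infty$ and $q/n\to\gamma\in(0,\infty]$, and let $d_1,d_2$ be as above.*

(a) *If $\epsilon\le1-d_1$, then along every sequence of forecast covariances with $d_j(P)\to d_j$, $j=1,2$,*
$$\|K^{\rm s}-K\|^2/n\to g\quad\text{in probability and in mean.}$$

(b) *If $d_1^2/\gamma<d_2<d_1$, then for every $\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde K}\ \sup_{P:\ \max_j|d_j(P)-d_j|\le\eta}\ \frac1n\,\mathrm E\|\tilde K-K\|^2\ \ge\ g.$$

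Thus (4) attains the local minimax error without knowledge of $d_1$ or $d_2$. The case $\gamma=\infty$ covers ensembles far smaller than the state.

**Corollary 4.** *Let $n\to\infty$, $q/n\to\infty$ and $0<\delta<1$. Let $t\in(0,1)$ solve $2(1-\delta)t^2=\delta(1-t)$. Then*
$$\inf_{\tilde K}\ \sup_{P:\ \operatorname{tr}K\le\delta n}\ \frac1n\,\mathrm E\|\tilde K-K\|^2\ \longrightarrow\ \frac{2\delta t^2}{(1+t)^3},$$
*and $K^{\rm s}$ attains this limit if $\epsilon\le1-\delta$.*

### 4.3. Saturated ensembles

If $P$ has $n$ very large eigenvalues, they can hide the rest of the spectrum from the ensemble. This is the source of the first branch of (2). We treat the event $\phi(\epsilon)<1$ as a sign of saturation and set
$$K^*=\begin{cases}K^{\rm s},&\phi(\epsilon)\ge1,\\ \frac12(I+\hat K_\epsilon),&\phi(\epsilon)<1.\end{cases}$$

**Proposition 5.** *If $n\to\infty$ and $n/q\to\nu\in(0,\infty)$, then*
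$$\limsup_{n\to\infty}\ \sup_{P\succeq0}\ \frac1q\,\mathrm E\|K^*-K\|^2\le\max\Big\{\mathcal M(\nu),\ \frac{1-\nu+\nu\epsilon}4\Big\}.$$

For $\nu>\nu_c$, a sufficiently small fixed $\epsilon$ makes $K^*$ asymptotically minimax. For $\nu\le\nu_c$, its excess error per coordinate is at most $\epsilon/4$.

## 5. Summary and discussion

For one Gaussian update with $H=R=I$, we have found the asymptotic minimax MSE of the analysis covariance at every ratio $n/q$. Two mechanisms compete. For small ensembles, the worst case is a spectrum whose leading modes conceal the others. For larger ensembles, the worst case is governed by the two spectral moments in Theorem 3, and boosting followed by linear shrinkage is optimal.

The classes of covariances considered here impose no spatial structure. The lower bounds therefore do not conflict with the gains from tapering reported in [12]; they show that any gain beyond (2) must come from additional knowledge of $P$. We have not obtained a convergence rate in Theorem 2 when $n$ and $q$ are comparable. Non-Gaussian forecasts, unobserved state components and repeated updates are not treated.

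## Appendix

Four lemmas precede the proofs of the results in the text. Lemma 6 compares a random resolvent with a deterministic one. It is applied both to the ensemble and to a posterior distribution. Lemma 7 gives the moments of the boosted gain. These two lemmas are versions of known deterministic equivalents [7,21,24], proved here because we need them without spectral conditions. Lemma 8, the main step, constructs a prior for which boosting and shrinkage will be asymptotically Bayes. Lemma 9 maximizes the resulting error.

We use one elementary formula twice. If $Z$ is $q\times m$, $w>0$ and $Q=(wI+ZZ')^{-1}$, then
$$\sum_{j=1}^m\frac{\partial(QZ)_{ij}}{\partial Z_{ij}}=Q_{ii}\big(m-\operatorname{tr}QZZ'\big)-(QZZ'Q)_{ii}.\tag{6}$$

**Lemma 6.** *Let $Z$ have $m$ independent $\mathcal N_q(0,\Sigma)$ columns, and let $L=ZZ'(I+ZZ')^{-1}$. For $\theta>0$ put $\zeta=m-\operatorname{tr}L-\theta$ and $\bar L=\theta\Sigma(I+\theta\Sigma)^{-1}$. Then*
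$$\Big(1-\frac{\mathrm E\zeta_-+1}{\theta}\Big)\bar L\ \preceq\ \mathrm EL\ \preceq\ \Big(1+\frac{\mathrm E\zeta_+}{\theta}\Big)\bar L.$$
*Moreover, $\operatorname{Var}(\operatorname{tr}BL)\le m$ for every fixed $B$ with $\|B\|_{\rm op}\le1$.*

**Proof.** We may take $\Sigma=\operatorname{diag}(\sigma_i)$. Changing the signs of rows of $Z$ shows that $\mathrm EL$ is diagonal. Let $Q=I-L$. Since $L_{ii}=\sum_jZ_{ij}(QZ)_{ij}$, Gaussian integration by parts and (6) give
$$\mathrm EL_{ii}=\sigma_i\,\mathrm E\big[(\theta+\zeta)Q_{ii}-(LQ)_{ii}\big].$$
Hence
$$(1+\theta\sigma_i)\,\mathrm EL_{ii}=\theta\sigma_i+\sigma_i\,\mathrm E\big[\zeta Q_{ii}-(LQ)_{ii}\big].$$
Both $Q_{ii}$ and $(LQ)_{ii}$ lie in $[0,1]$, which proves the first claim.

Deleting a column of $Z$ changes $L$ by a matrix of rank at most one and norm at most one. It therefore changes $\operatorname{tr}BL$ by at most one. The Efron–Stein inequality [4, Theorem 3.1] bounds the variance by the sum of the expected squares of these $m$ changes. $\square$

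**Lemma 7.** *Let $n\to\infty$ with $q$ arbitrary. Suppose that $d_1(P)\to d_1\in[0,\infty)$, put $\alpha=1-d_1$, and fix $a>0$.*

(a) *If $a\ne\alpha$, then with probability tending to one $\phi(a)-1$ has the sign of $\alpha-a$.*

(b) *If $a\ge\alpha$, then $\operatorname{tr}[(\hat K_a-K)(I-K)]\le o_p(n)$.*

(c) *If $\alpha>0$ and $d_2(P)\to d_2$, then in probability*
$$\tfrac1n\operatorname{tr}\hat K_\alpha\to d_1,\qquad\tfrac1n\operatorname{tr}K\hat K_\alpha\to d_2,\qquad\tfrac1n\operatorname{tr}\hat K_\alpha^2\to d_2+v.$$

**Proof.** It suffices to argue along subsequences. Apply Lemma 6 with $Z=X/\sqrt{na}$ and $\theta=na$. Then $L=\hat K_a$, $\bar L=K$ and $\zeta/n=a(\phi(a)-1)$. The last quantity is bounded and has variance at most $1/n$. We may thus assume that it converges in $L^2$ to a constant $u$, and
$$(1-u_-/a-o(1))K\preceq\mathrm E\hat K_a\preceq(1+u_+/a+o(1))K.\tag{7}$$
Since $\mathrm E\operatorname{tr}\hat K_a/n\to1-a-u$, taking traces gives
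$$u-u_-d_1/a\ \le\ \alpha-a\ \le\ u+u_+d_1/a.$$
So $u$ is positive, zero or negative exactly when $\alpha-a$ is. This proves (a). Together with (7) and the variance bound, it also proves (b) and the first two limits in (c). The first limit does not use the convergence of $d_2(P)$.

For the third limit, let $x_i$ be the eigenvalues of $K$. We may assume that the measures $n^{-1}\sum_ix_i\delta_{x_i}$ on $[0,1]$ converge weakly to a measure $\omega$. For $\kappa>0$,
$$d_1(P/\kappa)\to D(\kappa)=\int\frac{d\omega(x)}{x+\kappa(1-x)},\qquad D(1)=d_1,\quad D'(1)=-e.$$
Apply the first limit to the ensemble $X/\sqrt\kappa$, for $\kappa$ near one. It gives $\operatorname{tr}\hat K_{a(\kappa)}/n\to D(\kappa)$, where $a(\kappa)=\kappa(1-D(\kappa))$. Here $a(1)=\alpha$ and $a'(1)=\alpha+e>0$.

The convex functions $a\mapsto\operatorname{tr}\hat K_a/n$ therefore converge in probability, at each point near $\alpha$, to a smooth function with slope $-e/(\alpha+e)$ at $\alpha$. Their derivatives at $\alpha$ lie between left and right difference quotients, so they converge to this slope. These derivatives equal $-\operatorname{tr}(\hat K_\alpha-\hat K_\alpha^2)/(n\alpha)$. Hence
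$$\operatorname{tr}\hat K_\alpha^2/n\to d_1-\frac{\alpha e}{\alpha+e}=d_2+v.\qquad\square$$

For the next lemma let $q/n\to\gamma\in(0,\infty)$, $0<d_1<1$ and $d_1^2/\gamma<d_2<d_1$. With the notation (5), set
$$k=\frac{d_1}\gamma,\qquad b=\frac s{s+v},\qquad A=k+b(1-k),$$
$$\tau=\frac1A-1,\qquad\beta=\alpha\Big(1-\frac bA\Big),\qquad\mu=\gamma-\frac{d_1}A+\frac{\alpha b}{A^2}.$$
Then $k,b\in(0,1)$, and
$$1-A=(1-k)(1-b),\quad A-b=k(1-b),\quad A-k=b(1-k),\quad(1-k)d_1=s+e.\tag{8}$$
In particular, $\tau$, $\beta$ and $\mu$ are positive.

**Lemma 8.** *Let $m=\lceil\mu n\rceil$, and let the $q\times m$ matrix $Y$ have density proportional to*
$$\det(\tau I+YY')^{-n/2}\exp\big(-n\beta\|Y\|^2/2\big).\tag{9}$$
*Put $P=(\tau I+YY')^{-1}$. Then $d_j(P)\to d_j$ in probability for $j=1,2$.*

**Proof.** We derive a Dyson–Schwinger equation, a standard device in random matrix theory [14], and solve it at one point.

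*Step 1: the equation.* Write (9) as $e^{-V}$ and let $W=YY'$, so that $\nabla V=n(\tau I+W)^{-1}Y+n\beta Y$. For $w>0$ put
$$Q=(wI+W)^{-1},\qquad F_n(w)=\frac wn\operatorname{tr}Q,\qquad\ell(w)=1-\frac\tau w.$$
Fix $w>\tau$. Consider the vector field $\xi=wQY$, and let $\Delta=\operatorname{div}\xi-\langle\nabla V,\xi\rangle$. We have $\operatorname{tr}QW=q-nF_n(w)$. Thus (6) and partial fractions give
$$\frac\Delta{n^2}=F_n(w)\Big(F_n(w)+\frac{m-q}n\Big)-\frac{F_n(w)-F_n(\tau)}{\ell(w)}-\beta w\Big(\frac qn-F_n(w)\Big)-\frac w{n^2}\operatorname{tr}Q^2W.$$

The right side is a polynomial with bounded coefficients in three quantities $n^{-1}\operatorname{tr}h(W)$, where each $h$ and $h'$ is bounded on $[0,\infty)$. Also
$$\langle\xi,\nabla\operatorname{tr}h(W)\rangle=2w\operatorname{tr}\big(h'(W)QW\big)=O(n)$$
uniformly in $Y$. Integration by parts now yields $\mathrm E\Delta^2=-\mathrm E\langle\xi,\nabla\Delta\rangle=O(n^2)$, so $\Delta/n^2\to0$ in $L^2$. Define
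$$\Phi(w,f)=\ell(w)f(f+\mu-\gamma)-\beta(w-\tau)(\gamma-f)-f.$$
We have shown that $\Phi(w,F_n(w))+F_n(\tau)\to0$ in probability.

Every subsequence has a further subsequence along which this holds almost surely for all rational $w>\tau$. Fix such an outcome. Let $y_i$ be the eigenvalues of $W$, and let $\varrho$ be any weak limit point of $n^{-1}\sum_i\delta_{y_i}$ on the compact space $[0,\infty]$. Then $F(w)=\int w(w+y)^{-1}d\varrho(y)$ is smooth and nondecreasing, and $F,F'$ are the corresponding limits of $F_n,F_n'$. Since $W$ has rank at most $m$, we have $F\ge(\gamma-\mu)_+$. By continuity,
$$\Phi(w,F(w))=-F(\tau)\qquad\text{for all }w>\tau.\tag{10}$$

Let $w_0=1+\tau=1/A$. Then $K=(w_0I+W)^{-1}$, so
$$d_1(P)=AF_n(w_0),\qquad d_2(P)=A\,d_1(P)-AF_n'(w_0).\tag{11}$$
It remains to show that (10) determines $F(w_0)$ and $F'(w_0)$.

*Step 2: the value.* Put $f_0=d_1/A$, so that $f_0+\mu-\gamma=\alpha b/A^2$. At $w_0$ we have $\ell=A$, $\ell'=A(1-A)$ and $\ell''=-2A^2(1-A)$. By (8), at the point $(w_0,f_0)$,
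$$\Phi_f=d_1+\frac{\alpha b}A+\beta-1=0,\qquad\Phi_w=\frac{\alpha bd_1}{A^2}\big[(1-A)-(1-k)(1-b)\big]=0.$$
The function $\Phi$ is quadratic in $f$ with leading coefficient $\ell>0$. Hence $\Psi(w)=\min_f\Phi(w,f)$ is smooth on $(\tau,\infty)$, and $\Psi'(w_0)=\Phi_w(w_0,f_0)=0$.

Completing the square in (10) gives $\Psi=-F(\tau)-J^2/4$, where
$$J(w)=\frac{\Phi_f(w,F(w))}{\sqrt{\ell(w)}}=\sqrt{\ell(w)}\,\big(2F(w)+\mu-\gamma+\beta w\big)-\frac1{\sqrt{\ell(w)}}.$$
The expression in parentheses is positive and increasing, and $\ell'>0$. Therefore $J'>0$, and $\Psi'(w_0)=0$ forces $J(w_0)=0$. This means that $F(w_0)=f_0$.

*Step 3: the derivative.* Again by (8), at $(w_0,f_0)$,
$$\Phi_{ff}=2A,\qquad\Phi_{wf}=(1-b)(s+e+\alpha),\qquad\Phi_{ww}=-2(1-b)(s+e)\alpha b/A.$$
Differentiate (10) twice at $w_0$, where $\Phi_f=0$, and put $z=AF'(w_0)/b\ge0$. Since $b=s/(s+v)$, the result is
$$sz^2+v(s+e+\alpha)z-v(s+e)\alpha=0.$$
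The constant term is negative, so there is exactly one nonnegative root. This root is $z=e-v=\alpha e/(\alpha+e)$. Indeed, that value satisfies $v\alpha=ez$ and $v(\alpha-z)=z^2$, which turn the left side into $sz^2+ez^2-(s+e)z^2$.

By (11), every limit point of $d_1(P)$ equals $d_1$, and every limit point of $d_2(P)$ equals
$$Ad_1-b(e-v)=kd_1+b(s+e)-b(e-v)=kd_1+s=d_2.\qquad\square$$

**Lemma 9.** *Let $0<\nu<\infty$ and $\gamma=1/\nu$. Let $G(\nu)$ be the supremum of $\nu g$ over $0<d_1<1$ and $d_1^2/\gamma<d_2<d_1$. Then $\max\{G(\nu),(1-\nu)/4\}=\mathcal M(\nu)$.*

**Proof.** Put $k=\nu d_1$, $x=\nu s$ and $y=\nu e$. The constraints become $0<k<\min(\nu,1)$, $x,y>0$ and $x+y=k(1-k)$. Moreover,
$$\frac1{\nu g}=\frac1x+\frac1y+\frac{\nu-k}{y^2}.\tag{12}$$
Since $\nu g\le\min(x,y)$, it extends continuously to the closure of this set and vanishes where $xy=0$. On the rest of the boundary, $k=\nu<1$ and $\nu g\le\nu(1-\nu)/4\le(1-\nu)/4$.

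Eliminate $x$. The interior critical points satisfy
$$\frac{2k-1}{x^2}=\frac1{y^2},\qquad\frac1{x^2}=\frac1{y^2}+\frac{2(\nu-k)}{y^3}.$$
With $t=x/y$ these equations and the constraint give $0<t<1$ and
$$k=\frac{1+t^2}2,\qquad y=\frac{(1-t)(1+t^2)}4,\qquad\nu=k+\frac{y(1-t^2)}{2t^2}=N(t).$$
By (12), the value there is $2t^2y/(1+t)^2=M(t)$. Conversely, each $t\in(0,1)$ with $N(t)=\nu$ gives a feasible point. The maximum in the lemma is therefore the largest of $(1-\nu)/4$ and the values $M(t)$ with $N(t)=\nu$.

Direct expansion shows that
$$1-N(t)=\frac{(1-t)(1+t)^2(t^2+2t-1)}{8t^2},\qquad M(t)-\frac{1-N(t)}4=-\frac{(1-t)^2\chi(t)}{32t^2(1+t)^2}.$$
By Descartes' rule $\chi$ has one positive root, and $\chi(0)<0<\chi(1/2)$. So $t_c<1/2$, and $M(t)\ge(1-N(t))/4$ exactly when $t\le t_c$, with equality only at $t_c$. Finally,
$$8N'(t)=-(2-t)/t^3+6t+3t^2<0\qquad\text{on }(0,1/2].$$
Thus $N(t)=\nu$ has a solution in $(0,t_c]$ exactly when $\nu\ge\nu_c$, and that solution is unique. $\square$

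**Proof of Proposition 1.** *Part* (a): Write $\hat P=P^{1/2}WP^{1/2}$, where $nW$ is a standard Wishart matrix with $n$ degrees of freedom. The resolvent identity gives
$$\hat K_1-K=\big[(I+\hat P)^{-1}P^{1/2}W^{1/2}\big]\,\big(W^{1/2}-W^{-1/2}\big)\,\big[P^{1/2}(I+P)^{-1}\big].$$
The squared operator norms of the outer factors are $\|\hat P(I+\hat P)^{-2}\|_{\rm op}$ and $\|P(I+P)^{-2}\|_{\rm op}$. Both are at most $1/4$. Hence
$$\|\hat K_1-K\|^2\le\tfrac1{16}\operatorname{tr}(W+W^{-1}-2I).$$
Now use $\mathrm EW=I$ and $\mathrm EW^{-1}=nI/(n-q-1)$.

*Part* (b): We use the van Trees argument [13] with parameter $K$. It ranges over the set $0\prec K\prec I$ in the space of symmetric matrices, whose dimension is $D=q(q+1)/2$. Let
$$y=\sqrt{9+8n/(q+1)},\qquad h=(q+1)(y+3)/4\ge3,$$
and take the prior $\pi(K)\propto\det(K(I-K))^h$. This density and its gradient vanish on the boundary. Put $U=2K-I$ and
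$$\Gamma=q^{-1}\mathrm E\operatorname{tr}(I-U^2)^{-2},\qquad\Xi=q^{-1}\mathrm E\operatorname{tr}U^2(I-U^2)^{-2}.$$
Both are finite, and $\Gamma\le1+2\Xi$ because $1\le(1-u^2)^2+2u^2$.

For symmetric $C$, the quadratic form $B\mapsto\operatorname{tr}(CBCB)$ on symmetric matrices has trace
$$\tfrac12\big[(\operatorname{tr}C)^2+\operatorname{tr}C^2\big]\le\tfrac12(q+1)\operatorname{tr}C^2.\tag{13}$$
We have $\nabla\log\pi=-4hU(I-U^2)^{-1}$. Integration by parts shows that $\mathrm E\|\nabla\log\pi\|^2$ is the expected Laplacian of $-\log\pi$. Applying (13) to $K^{-1}$ and $(I-K)^{-1}$ gives
$$16h^2q\,\Xi=\mathrm E\|\nabla\log\pi\|^2\le4hq(q+1)(\Gamma+\Xi).$$
Thus $(y+3)\Xi\le1+3\Xi$, that is, $\Xi\le1/y$.

Let $S$ be the score of $X$ with respect to $K$. Its covariance form is $\frac n2\operatorname{tr}(CBCB)$ with $C=(K(I-K))^{-1}=4(I-U^2)^{-1}$. By (13), $\mathrm E\|S\|^2\le4nq(q+1)\Gamma$. For a bounded estimator, the divergence theorem applied to $\pi(K)(\mathrm E_K\tilde K-K)$ gives
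$$D=\mathrm E\langle\tilde K-K,\ S+\nabla\log\pi\rangle.$$
Since $S$ is centered given $K$, the Cauchy–Schwarz inequality yields
$$\mathrm E\|\tilde K-K\|^2\ge\frac{D^2}{4nq(q+1)\Gamma+16h^2q\,\Xi}\ge\frac{q(q+1)}{16\big[n(1+2/y)+(q+1)(y+3)^2/(4y)\big]}.$$
The bracket equals $n+(q+1)(y+3)/2$, which is at most $n+\sqrt{2n(q+1)}+3(q+1)$.

*Part* (c): The constant estimator $I/2$ gives the upper bound. For the lower bound, let $\Pi$ be a uniformly distributed orthogonal projection of rank $n$. Consider the two priors $P=\lambda^2\Pi$ and $P=\lambda^2\Pi+\lambda I$. Under them, $X/\lambda$ is distributed as $X_0=\Pi Z_0$ and as $X_0+\lambda^{-1/2}Z_1$, respectively. Here $Z_0,Z_1$ are standard Gaussian $q\times n$ matrices, independent of each other and of $\Pi$.

The law of $X_0$ is invariant under left multiplication by orthogonal matrices, and $X_0'X_0$ has a nonsingular Wishart distribution. Hence $X_0$ has a Lebesgue density. By continuity of translation in $L^1$, the total variation distance between the two laws tends to zero as $\lambda\to\infty$. Meanwhile $K$ tends uniformly to $\Pi$ under the first prior and to $I$ under the second. As the loss is bounded, the two average risks of any estimator sum to
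$$\mathrm E\big[\|\tilde K(\lambda X_0)-\Pi\|^2+\|\tilde K(\lambda X_0)-I\|^2\big]+o(1).$$
The integrand is at least $\|I-\Pi\|^2/2=(q-n)/2$, which proves the claim. $\square$

**Proof of Theorem 3.** *Part* (a): Lemma 7(a) and the monotonicity of $\phi$ give $\hat\alpha\to\alpha$ in probability. The matrix $\hat K-\hat K_\alpha$ has rank at most $n$ and operator norm at most $|\hat\alpha-\alpha|/\epsilon$. So the limits of Lemma 7(c) also hold for $\hat K$. In particular,
$$\hat s\to s+v,\qquad\hat d_1-\hat d_2\to\frac{\alpha e}{\alpha+e},\qquad1-2\hat d_1+\hat d_2\to\frac{\alpha^2}{\alpha+e},$$
and hence $\hat v\to v$.

Write $B^\circ=B-(\operatorname{tr}B/q)I$. Then
$$\frac{\|K^{\rm s}-K\|^2}n=\frac{\|\hat b\hat K^\circ-K^\circ\|^2}n+\frac nq\big(\hat d_1-d_1(P)\big)^2=\hat b^2(s+v)-2\hat bs+s+o_p(1).\tag{14}$$
If $s+v>0$, then $\hat b\to s/(s+v)$ and the limit is $g$. If $s+v=0$, the limit is zero because $0\le\hat b\le1$. Convergence in mean follows from $\|K^{\rm s}\|^2\le n$ and $\|K\|^2\le nd_1(P)$.

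*Part* (b): First let $\gamma<\infty$, and use the prior of Lemma 8. The determinant in (9) cancels the one in the Gaussian likelihood. The joint density of $(X,Y)$ is therefore proportional to
$$\exp\Big\{-\tfrac12\big(\tau\|X\|^2+n\beta\|Y\|^2+\|X'Y\|^2\big)\Big\}.$$
Given $X$, the columns of $Y$ are independent $\mathcal N_q\big(0,n^{-1}(\hat P+\beta I)^{-1}\big)$.

Apply Lemma 6 conditionally on $X$, with $Z=\sqrt A\,Y$ and $\theta=n\alpha b/A^2$. Then
$$K=A(I-L),\qquad\theta\Sigma=(\alpha-\beta)(\hat P+\beta I)^{-1},\qquad\frac\zeta n=\frac{m-q}n+\frac{d_1(P)}A-\frac{\alpha b}{A^2}.$$
The last quantity is bounded. By Lemma 8 and the definition of $\mu$, it tends to zero in mean. So $\mathrm E(K\mid X)$ differs from
$$A(I-\bar L)=A(\hat P+\beta I)(\hat P+\alpha I)^{-1}=b\hat K_\alpha+(1-b)kI\tag{15}$$
by a matrix whose operator norm is at most one and tends to zero in mean.

By Lemma 7(c), as in (14), the MSE of (15) divided by $n$ tends to $b^2(s+v)-2bs+s=g$ along every sequence with $d_j(P)\to d_j$. This ratio is bounded by $q/n$, so Lemma 8 shows that its prior average also tends to $g$. The Bayes risk, which is attained by $\mathrm E(K\mid X)$, is therefore $ng+o(n)$. The set in (b) has prior probability tending to one, and the loss is at most $q=O(n)$. This proves (b) for finite $\gamma$.

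If $\gamma=\infty$, fix a finite $\gamma'>d_1^2/d_2$. Restrict attention to matrices $P$ supported on the first $\lceil\gamma'n\rceil$ coordinates, and count the error on that block only. The case just proved gives the bound $g$ computed with $\gamma'$. Now let $\gamma'\to\infty$. $\square$

**Proof of Corollary 4.** Let $g^*$ be the maximum of $g$ over $0\le d_2\le d_1\le\delta$, with $\gamma=\infty$. Theorem 3(a), applied to subsequences along which $d_1(P)$ and $d_2(P)$ converge, gives the upper bound $g^*$. Theorem 3(b) with $d_1+\eta\le\delta$, and the continuity of $g$, give the same lower bound.

Here $1/g=1/s+1/e+(1-s-e)/e^2$ and $s+e=d_1$. This expression decreases in $s$, so the optimum has $d_1=\delta$. On that segment it is convex. With $t=s/e$, its critical point satisfies $2(1-\delta)t^2=\delta(1-t)$. The value there is $g^*=2t^2e/(1+t)^2=2\delta t^2/(1+t)^3$. $\square$

**Proof of Proposition 5.** Take any sequence of forecast covariances. Since $d_j(P)\le q/n$, we may assume that $d_j(P)\to d_j$. Put $\alpha=1-d_1$.

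Consider first the event $\phi(\epsilon)\ge1$. If $\alpha<\epsilon$, its probability tends to zero by Lemma 7(a). If $\alpha\ge\epsilon$, Theorem 3(a) and Lemma 9 give $\|K^{\rm s}-K\|^2/q\to\nu g\le\mathcal M(\nu)$ in probability.

Now consider the event $\phi(\epsilon)<1$. If $\alpha>\epsilon$, its probability tends to zero. If $\alpha\le\epsilon$, use the identity
$$\big\|\tfrac12(I+\hat K_\epsilon)-K\big\|^2=\frac{q-n}4+\frac{n-2\operatorname{tr}\hat K_\epsilon+\operatorname{tr}\hat K_\epsilon^2}4+\operatorname{tr}\big[(\hat K_\epsilon-K)(I-K)\big].$$
On this event the second term is at most $(n-\operatorname{tr}\hat K_\epsilon)/4<n\epsilon/4$. The third is at most $o_p(n)$ by Lemma 7(b).

In all cases $\|K^*-K\|^2/q$ is at most the stated maximum plus $o_p(1)$. It is also at most one, so the bound holds in expectation. $\square$

**Proof of Theorem 2.** By passing to subsequences, assume that $n/q\to\nu\in[0,\infty]$. If $\nu=0$, then $q\to\infty$ and Proposition 1(c) gives the result. If $\nu=\infty$, it follows from Proposition 1(a), (b) and (3).

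If $0<\nu<\infty$, both $n$ and $q$ tend to infinity. Theorem 3(b), Proposition 1(c) and Lemma 9 give $\liminf\mathcal R(n,q)/q\ge\mathcal M(\nu)$. Proposition 5 with $\epsilon\downarrow0$ gives $\limsup\mathcal R(n,q)/q\le\mathcal M(\nu)$. Since $\mathcal M$ is continuous and positive, the theorem follows. $\square$
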